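# A Tight Lower Bound for the Optimistic Step in Fair Multi-Agent Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

Two UCB algorithms for fair multi-agent bandits choose their policy by maximizing the Nash social welfare plus a linear exploration bonus. Hossain, Micha and Shah left open whether this step can be implemented efficiently. For the same reason, Jones, Nguyen and Nguyen list their algorithm with $\tilde O(\sqrt{KT}+N^2K)$ regret as inefficient. We determine the complexity of the step. It is NP-hard, even when only one arm has a bonus. Under the Strong Exponential Time Hypothesis, additive error $\epsilon$ cannot be achieved in time $\epsilon^{-1/2+c}$ times a polynomial, for any $c>0$. Both bounds hold on inputs that the two algorithms actually reach. We complement them with a method that solves $O(\epsilon^{-1/2})$ concave programs. Hence the exponent $1/2$ is optimal, and both algorithms have polynomial-time versions with the same regret bounds.

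## 1 Introduction

In the multi-agent multi-armed bandit (MA-MAB) problem, a decision maker pulls one of $K$ arms in each of $T$ rounds, and every pull gives a random reward to each of $N$ agents. The agents may disagree about the arms, so a fair decision is a distribution $\pi$ over them. Hossain, Micha and Shah (2021) evaluate it by the *Nash social welfare* $\mathrm{NSW}(\pi,\mu)$, the product of the agents' expected rewards under the mean matrix $\mu$.

The usual way to explore is to add a bonus $\eta_a$ to each arm and solve
$$\max_{\pi}\ \mathrm{NSW}(\pi,\hat\mu)+\eta\cdot\pi .$$
We call this the *optimistic step*. The first term is log-concave but the sum need not be, and Hossain et al. could not say whether their UCB algorithm has an efficient implementation. To our knowledge, efficient approximation was known only for a constant number of agents.

This obstacle shapes the work of Jones, Nguyen and Nguyen (2023). Their first algorithm, which we call JNN-1, moves the bonus inside the product. It solves one concave program per round and has regret $\tilde O(\sqrt{NKT}+NK)$. Their second algorithm, JNN-2, removes the factor $\sqrt N$ from the leading term, but it needs the optimistic step again. This raises the following question:

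*How efficient can the optimistic step be made?*

**Our main contribution** is a lower bound that answers this question up to polynomial factors in the input length. We encode a CNF formula with $n$ variables in a reward matrix, so that solving the step to accuracy $4^{-n}/\mathrm{poly}$ finds a satisfying assignment. The step is therefore NP-hard, and under the Strong Exponential Time Hypothesis (SETH) its dependence on the accuracy $\epsilon$ is at least $\epsilon^{-1/2+o(1)}$. The bound applies to the very first step of JNN-2 on an instance with deterministic rewards.

We also give a matching algorithm. At accuracy $T^{-1/2}$, which preserves the regret bound, a step of JNN-2 can be carried out with $O(T^{1/4})$ concave programs, and under SETH no method has a smaller exponent (see Table 1). Our lower bounds concern the optimistic step and the algorithms that use it. They do not restrict algorithms that avoid it.

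**Table 1:** Cost of one step, omitting factors polynomial in the input length.

| Algorithm | Regret bound | Previously | This work |
|---|---|---|---|
| JNN-1 | $\tilde O(\sqrt{NKT}+NK)$ | one concave program | |
| UCB | $\tilde O(K\sqrt{NT\min\{N,K\}})$ | open | NP-hard; $\epsilon^{-1/2}$ at accuracy $\epsilon$, tight under SETH |
| JNN-2 | $\tilde O(\sqrt{KT}+N^2K)$ | open | NP-hard; $T^{1/4}$ at accuracy $T^{-1/2}$, tight under SETH |

## 2 Other related works

Later papers on the MA-MAB problem study the geometric mean of the rewards (Zhang, Vuong and Luo 2024), minimum reward guarantees (Manupriya et al. 2025), communication networks (Wang and Xu 2026) and dueling feedback (Ahmed and Ghasemi 2026). We know of none that determines the complexity of the optimistic step. For linear bandits, Dani, Hayes and Kakade (2008) observed that optimism can be NP-hard.

The closest hardness results are those of Pardalos and Vavasis (1991) for quadratic programs with one negative eigenvalue, and of Matsui (1996) for minimizing a product of two linear functions. Like them, we place exponentially many candidate solutions along one nonconvex direction. Their reductions rely on the constraints of a general polytope. Our feasible set is only the simplex, so every constraint must be enforced by the Nash product itself. The folding gadget that we use is a hyperbolic version of the construction of Ben-Tal and Nemirovski (2001); see also Kaibel and Pashkovich (2011). The new ingredient is that agents can enforce the folds with no loss of welfare at all.

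Our upper bound uses the classical idea of a grid search along the nonconvex direction. Vavasis (1992) obtained the rate $\epsilon^{-1/2}$ per negative eigenvalue in this way. Cuvelier, Combes and Gourdin (2021) used a one-dimensional search to implement optimism in semi-bandits.

## 3 Preliminaries

For $\mu\in[0,1]^{N\times K}$ and a policy $\pi$ in the simplex $\Delta^K$, let
$$\mathrm{NSW}(\pi,\mu)=\prod_{j\in[N]}\sum_a\pi_a\mu_{j,a},\qquad \Phi(\pi)=\mathrm{NSW}(\pi,\mu)+\eta\cdot\pi .$$
A policy is *$\epsilon$-optimal* if its value is within $\epsilon$ of the maximum of $\Phi$. The optimistic step asks for such a policy, given rational $\mu$, $\eta$ and $\epsilon$. We write $\mathrm{poly}$ for a polynomial in the bit length of the input. SETH (Impagliazzo and Paturi 2001) implies that, for every $c>0$, satisfiability of CNF formulas with $n$ variables cannot be decided in time $2^{(1-c)n}\,\mathrm{poly}$.

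In the bandit problem, $\mu^\star$ is the true mean matrix and $\pi^\star$ maximizes $\mathrm{NSW}(\cdot,\mu^\star)$. The regret is $\sum_t[\mathrm{NSW}(\pi^\star,\mu^\star)-\mathrm{NSW}(\pi_t,\mu^\star)]$. Before round $t$, arm $a$ has been pulled $N_{a,t}$ times and the empirical mean matrix is $\hat\mu_t$.

UCB pulls each arm once. It then solves the optimistic step with $\eta_a=\alpha_t\sqrt{\log(NKt)/N_{a,t}}$, where $\alpha_t$ is $N$ or $\sqrt{12NK\log(NKt)}$.

JNN-2 has a failure probability $\delta$, which we treat as a constant. Let $\Lambda=\ln(6NKT/\delta)$. The algorithm pulls each arm $n_0=\lceil180N^2\Lambda\ln T\rceil$ times. It then maximizes $\Phi$ over
$$S_t=\Big\{\pi\in\Delta^K:\ \sum_{j,a}\pi_a(1-\hat\mu_{j,a,t})\le1+2\ln T\Big\}$$
with the bonus
$$\eta_a=B_1\sum_j(1-\hat\mu_{j,a,t})+B_2\sum_j\sqrt{\frac{1-\hat\mu_{j,a,t}}{N_{a,t}}}+\frac{B_3}{N_{a,t}} .$$
Here $B_1,B_2,B_3$ are explicit positive functions of $N,K,T,\delta$, with $B_1=\tilde O(\sqrt{K/T})$ and $B_2=\Theta(\sqrt{\Lambda/N})$.

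## 4 Lower Bounds

Construction 1 takes a CNF formula with variables $x_1,\dots,x_n$ and $m$ clauses, each a set of literals. It also takes a rational $\zeta\in(0,1/2]$, which controls how close the rewards are to 1.

---

**Construction 1.** Set
$$N=2n+2m+4,\qquad K=3n+m+4,\qquad L=2n+2,$$
$$\tau=\frac{\zeta}{6NL},\qquad \nu=\frac{\tau}{20KL^2},\qquad h=\frac{\nu}{2^{n}},\qquad g=\frac{h^2}{32L^3}.$$
For $i\in[n+1]$ let $b_i=-\ln(1-\nu2^{-i})$ and $D_i=\mathrm{diag}(e^{b_i},e^{-b_i})$. The matrices $D_i$ are rational.

**Arms.** Arm 0 is the *idle* arm. Each other arm $a$ carries a variable $\tau\pi_a\ge0$. These variables are $s_1,s_2,s_3$, then $p_i,q_i,\rho_i$ for $i\in[n]$, and $\sigma_C$ for each clause $C$. Arm 1 carries $s_1$.

**Affine functions of the policy.** Let
$$d=1-s_1,\quad u=1-s_2,\quad v=1-s_3,\quad r_i=L-i-\rho_i,\quad z=\tfrac12\big((L+1)v+Ld-L-1\big).$$
Define the following vectors in $\mathbb R^2$:
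$$X_0=\big(Lv,\ (L+1)d-u\big),\qquad Y_{n+1}=(z,z),$$
$$X_i=(r_i+p_i+q_i,\ r_i),\qquad Y_i=(r_i+p_i,\ r_i+q_i)\qquad(i\in[n]),$$
$$W_i=X_{i-1}-D_iY_i\qquad(i\in[n+1]).$$
For each clause let
$$y_C=\sum_{x_i\in C}p_i+\sum_{\neg x_i\in C}q_i-h-\sigma_C .$$

**Agents.** Let $V_1,\dots,V_N$ be the functions $u$ and $v$, both coordinates of every $W_i$, and $1+y_C$ and $1-y_C$ for every clause. Let $\mu_{j,a}$ be the value of $V_j/(1+\frac{\zeta}{2N})$ at the policy that always plays $a$.

**Bonus.** Let $\kappa=(1+\frac{\zeta}{2N})^{-N}$. Arm 1 has bonus $\beta=\kappa\tau$, and every other arm has bonus 0.

---

Each $V_j$ is affine, so $\mathrm{NSW}(\pi,\mu)=\kappa\prod_jV_j$. Also $\eta\cdot\pi=\kappa(1-d)$. We say that a policy *selects* the literal $x_i$ if $p_i>q_i$, and selects $\neg x_i$ if $q_i>p_i$.

**Overall approach:** For a tight bound, we must fit $2^n$ assignments along one curve, about $2^{-n}$ apart. At all of them the welfare must cancel the bonus to within about $4^{-n}$. A quadratic approximation of the product is too coarse for this, so we use its exact symmetries.

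Write
$$G(x)=\sqrt{x_1x_2}\quad(x\in\mathbb R^2_{>0}),\qquad E(\theta)=(e^\theta,e^{-\theta}).$$
Every positive vector equals $G(x)E(\theta)$ for some *angle* $\theta$. The matrix $D_i$ shifts the angle by $b_i$, and swapping the coordinates negates it. Neither operation changes $G$.

The two agents of $W_i$ waste no welfare exactly when $X_{i-1}$ and $D_iY_i$ have the same angle. Passing from $Y_i$ to $X_i$ wastes none exactly when $p_iq_i=0$, and then $X_i$ is $Y_i$ with its coordinates sorted. A policy without waste therefore shifts and folds the angle $n$ times, and $(p_i,q_i)$ records the side of the $i$-th fold. The clause agents check these $n$ bits. Finally, the agents $u$ and $v$ make the best possible welfare exactly $\kappa d$, which cancels the bonus.

### 4.1 Analysis

The proofs of the four lemmas below are in the appendix. The first shows that the construction is a valid input.

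**Lemma 4.1.** For every policy, $z>0$ and $|V_j-1|\le\zeta/(2N)$ for all $j$. Hence every entry of $\mu$ lies in $[1-\zeta/N,1]$. Also $\kappa d\ge1/2$.

The next lemma bounds what the pairs $W_i$ can extract from $X_0$. It charges for every fold at which both $p_i$ and $q_i$ are positive.

**Lemma 4.2.** For every policy, all the vectors $X_i$ and $Y_i$ are positive, and
$$2\sum_{i=1}^{n+1}G(W_i)\le 2G(X_0)-2z-\frac1{2L}\sum_{i=1}^np_iq_i .$$

The third lemma accounts for the agents $u$ and $v$.

**Lemma 4.3.** For every policy, $\ln(uv/d)+2G(X_0)\le 2z+L$.

Each satisfying assignment makes all of these inequalities tight at once.

**Lemma 4.4.** For every satisfying assignment there is a policy that selects exactly its true literals, has $\pi_0\ge3/4$, and satisfies $\mathrm{NSW}(\pi,\mu)=\kappa d$.

We can now prove the main result.

**Theorem 4.5.** In Construction 1, $\max\Phi\le\kappa$, with equality if the formula is satisfiable. Every policy with $\Phi(\pi)>\kappa-g$ selects a literal in each clause. Consequently:

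1. The optimistic step is NP-hard.
2. Under SETH, for every $c>0$, it cannot be solved in time $\epsilon^{-1/2+c}\,\mathrm{poly}$.

Both statements hold even if only one arm has a nonzero bonus and every policy has welfare at least $1/2$.

*Proof.* Define
$$P=\frac1{2L}\sum_ip_iq_i+\sum_Cy_C^2\ \ge0 .$$
We have
$$\begin{aligned}
\ln\frac{\mathrm{NSW}(\pi,\mu)}{\kappa d}
&=\ln\frac{uv}{d}+2\sum_{i=1}^{n+1}\ln G(W_i)+\sum_C\ln(1-y_C^2)\\
&\le\ln\frac{uv}{d}+2\sum_{i=1}^{n+1}G(W_i)-L-\sum_Cy_C^2\\
&\le\ln\frac{uv}{d}+2G(X_0)-2z-L-P\\
&\le-P .
\end{aligned}\tag{1}$$
The first inequality uses $\ln x\le x-1$ and $L=2(n+1)$. The second is Lemma 4.2, and the third is Lemma 4.3. Adding the bonus $\kappa(1-d)$ to the welfare gives
$$\Phi(\pi)\le\kappa-\kappa d\,(1-e^{-P})\le\kappa .\tag{2}$$
If the formula is satisfiable, the policy of Lemma 4.4 has $\Phi(\pi)=\kappa$.

Suppose that $\pi$ selects no literal of some clause $C$. Then each literal of $C$ contributes $\min(p_i,q_i)$ to $y_C$. If these contributions sum to at most $h/2$, then $y_C\le-h/2$ and $P\ge h^2/4$. Otherwise one of them exceeds $h/(2L)$, since $C$ has at most $L$ literals, and so $P\ge h^2/(8L^3)$. In both cases $P\ge4g$. Since $\kappa d\ge1/2$ and $1-e^{-4g}\ge2g$, inequality (2) gives $\Phi(\pi)\le\kappa-g$.

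Now take $\zeta=1/2$. Every policy has welfare at least $(1-\frac1{2N})^N\ge1/2$. The construction takes polynomial time, and $g=4^{-n}/\mathrm{poly}(n,m)$. The formula is satisfiable if and only if a $(g/2)$-optimal policy selects a literal in each clause. This proves the first statement. An algorithm with running time $\epsilon^{-1/2+c}\,\mathrm{poly}$ would decide satisfiability in time $2^{(1-2c)n}\,\mathrm{poly}(n,m)$, which proves the second. ∎

The construction also gives an unconditional statement about the landscape on which gradient ascent is run in the experiments of Jones et al.

**Corollary 4.6.** For every $n$ there is an input with $N=K=4n+4$ and $\epsilon=4^{-n}/\mathrm{poly}(n)$ whose $\epsilon$-optimal policies form at least $2^n$ connected components.

*Proof.* Use the $n$ clauses $x_i\vee\neg x_i$, with $\zeta=1/2$ and $\epsilon=g/2$. On the $\epsilon$-optimal set no difference $p_i-q_i$ vanishes, and by Lemma 4.4 all $2^n$ sign patterns occur. ∎

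The geometric mean $\mathrm{NSW}^{1/N}$ is concave, so adding a bonus to it gives a concave program. Hardness returns at the next root. The proof is in the appendix.

**Corollary 4.7.** Statements 1 and 2 of Theorem 4.5 also hold for maximizing $\mathrm{NSW}(\pi,\mu)^{1/(N-1)}+\eta\cdot\pi$.

### 4.2 Hard Inputs That the Algorithms Reach

In Theorem 4.5 we chose the bonus freely. The two bandit algorithms compute their own bonuses, so one might hope that they never meet a hard input. The next two theorems rule this out.

**Theorem 4.8.** Consider the first optimistic step of JNN-2 on instances with deterministic rewards.

1. Unless $\mathrm P=\mathrm{NP}$, an $\epsilon$-optimal policy cannot be found in time polynomial in $T$, $\log(1/\epsilon)$ and the input length.
2. Under SETH, for every $c>0$, a $T^{-1/2}$-optimal policy cannot be found in time $T^{1/4-c}\,\mathrm{poly}$.

**Theorem 4.9.** Statements 1 and 2 of Theorem 4.5 hold for the inputs that UCB reaches with positive probability in polynomially many rounds, when it breaks ties by a fixed order of the arms.

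Both proofs are in the appendix. For JNN-2 we add pairs of agents whose rewards move in opposite directions. They leave the maximum intact, but the square roots in the bonus let us use them to set each $\eta_a$ as we wish. For UCB we add an agent who receives nothing for a long time. The empirical welfare is then zero and the algorithm cycles through the arms, until a single reward switches the hard input on.

## 5 An Algorithm with Matching Running Time

Algorithm 1 replaces the welfare by a tangent lower bound that is affine in its logarithm. It works over any nonempty rational polytope $Q\subseteq\Delta^K$, which covers the set $S_t$. Define the concave functions
$$\Psi_\lambda(\pi)=\lambda+\lambda\ln\frac{\mathrm{NSW}(\pi,\mu)}{\lambda}+\eta\cdot\pi\quad(\lambda>0),\qquad\Psi_0(\pi)=\eta\cdot\pi .$$

---

**Algorithm 1: Approximate optimistic step**

1. **input:** $\mu,\eta,Q,\epsilon$
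2. $J\leftarrow\lceil2/\sqrt\epsilon\rceil$
3. **for** $k=0$ to $J$:
   - $\lambda\leftarrow(k/J)^2$ and $Q_\lambda\leftarrow\{\pi\in Q:\sum_a\pi_a\mu_{j,a}\ge\lambda\text{ for all }j\}$
   - if $Q_\lambda\neq\emptyset$, find a policy that maximizes $\Psi_\lambda$ over $Q_\lambda$ to within $\epsilon/2$
4. **return** the policy with the largest $\Phi$ among those found

---

**Theorem 5.1.** Algorithm 1 returns a policy that is $\epsilon$-optimal over $Q$. It solves at most $2\epsilon^{-1/2}+2$ concave programs and runs in time $\epsilon^{-1/2}\,\mathrm{poly}$.

*Proof.* Since $1+\ln x\le x$, we have $\Psi_\lambda\le\Phi$. Let $\pi^\circ$ maximize $\Phi$ over $Q$, and let $F=\mathrm{NSW}(\pi^\circ,\mu)$. Take $k=\lfloor J\sqrt F\rfloor$. Then $\lambda\le F$, and every agent has expected reward at least $F$ under $\pi^\circ$, so $\pi^\circ\in Q_\lambda$.

If $k\ge1$, write $F=\lambda x^2$ with $x\ge1$. Using $\ln x\ge(x-1)-(x-1)^2/2$,
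$$\Phi(\pi^\circ)-\Psi_\lambda(\pi^\circ)=\lambda(x^2-1-2\ln x)\le2\lambda(x-1)^2=2(\sqrt F-\sqrt\lambda)^2\le\frac2{J^2}\le\frac\epsilon2 .$$
If $k=0$, the same difference is $F<1/J^2$. In either case, the policy found for this $k$ has $\Phi\ge\Psi_\lambda\ge\Phi(\pi^\circ)-\epsilon$.

On $Q_\lambda$, the partial derivatives of $\Psi_\lambda$ are at most $N+\|\eta\|_\infty$ in absolute value. Each program thus maximizes an explicit Lipschitz concave function over a rational polytope. The ellipsoid method does this in time polynomial in the input length and $\log(1/\epsilon)$ (Grötschel, Lovász and Schrijver 1988). ∎

This accuracy is all that the bandit algorithms need. Suppose that in round $t$ we have $\pi^\star\in Q$, and $|\mathrm{NSW}(\pi,\hat\mu_t)-\mathrm{NSW}(\pi,\mu^\star)|\le\eta\cdot\pi$ for $\pi\in\{\pi^\star,\pi_t\}$. If $\pi_t\in Q$ is $\epsilon$-optimal, then
$$\mathrm{NSW}(\pi^\star,\mu^\star)\le\Phi(\pi^\star)\le\Phi(\pi_t)+\epsilon\le\mathrm{NSW}(\pi_t,\mu^\star)+2\eta\cdot\pi_t+\epsilon .$$
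The analyses of UCB and JNN-2 use the maximality of $\pi_t$ only through this chain with $\epsilon=0$. Running Algorithm 1 with $\epsilon=T^{-1/2}$, and with $\eta$ rounded to that precision, therefore adds $O(\sqrt T)$ to their regret bounds. It takes $O(T^{1/4})$ concave programs per round. The hypotheses of those analyses are unchanged; in particular, the analysis of JNN-2 treats the rewards of different agents as independent.

## A Notations

| Symbol | Meaning |
|---|---|
| $N,K,T$ | Numbers of agents, arms and rounds |
| $n,m$ | Numbers of variables and clauses |
| $\Phi$ | Welfare plus bonus |
| $G(x)$, $E(\theta)$ | $\sqrt{x_1x_2}$ and $(e^\theta,e^{-\theta})$ |
| $p_i,q_i$ | Variables of the literals $x_i$ and $\neg x_i$ |
| $\beta$ | Bonus of arm 1 |
| $\kappa$ | Maximum of $\Phi$ for a satisfiable formula |
| $g$ | Gap of the reduction |

## B Missing Proofs

**Proof of Lemma 4.1.** The variables are nonnegative and sum to at most $\tau$. Hence
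$$2z=L-Ls_1-(L+1)s_3\ge L-(L+1)\tau>0 .$$

When all variables are zero, $u=v=1$ and $y_C=-h$, and each $X_i$ and $Y_i$ equals $(L-i)(1,1)$. This includes $X_0$ and $Y_{n+1}$. Then
$$W_i=(1,1)-(L-i)\,(e^{b_i}-1,\ e^{-b_i}-1).$$
Since $|e^{\pm b_i}-1|\le\nu$ and $h\le\nu$, every $V_j$ is within $L\nu$ of 1 at this point.

The coefficient of any variable in any $V_j$ is at most $L+1\le2L$ in absolute value. So at every policy,
$$|V_j-1|\le L\nu+2L\tau\le3L\tau=\frac{\zeta}{2N}.$$
The bound on $\mu$ follows from $(1-x)/(1+x)\ge1-2x$. Finally, $\kappa\ge e^{-\zeta/2}>3/4$ and $d\ge1-\tau>2/3$. ∎

**Proof of Lemma 4.2.** By Lemma 4.1, $Y_{n+1}$ and all $W_i$ are positive. If $Y_i$ is positive, then so is $X_{i-1}=W_i+D_iY_i$. For $i\ge2$ this gives $r_{i-1}>0$, so $Y_{i-1}$ is positive. Positivity of all the vectors follows by downward induction.

By the Cauchy–Schwarz inequality, $G(x+x')\ge G(x)+G(x')$ for positive vectors. Since $D_i$ preserves $G$,
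$$G(X_{i-1})\ge G(W_i)+G(Y_i)\qquad(i\in[n+1]).\tag{3}$$
Expanding the products gives
$$G(Y_i)^2=G(X_i)^2+p_iq_i\qquad(i\in[n]).$$
Thus $G(X_i)\le G(Y_i)\le G(X_{i-1})$. All these numbers are at most $G(X_0)$, which is at most $2L$ because both coordinates of $X_0$ are at most $L+1$. Therefore
$$G(Y_i)-G(X_i)=\frac{p_iq_i}{G(Y_i)+G(X_i)}\ge\frac{p_iq_i}{4L}.$$
Summing (3) and using $G(Y_{n+1})=z$, we obtain
$$\sum_{i=1}^{n+1}G(W_i)\le G(X_0)-z-\sum_{i=1}^n\big(G(Y_i)-G(X_i)\big)\le G(X_0)-z-\frac1{4L}\sum_{i=1}^np_iq_i .\qquad∎$$

**Proof of Lemma 4.3.** Let $A=(L+1/d)/(L+1)$. Then
$$(L+1)Ad=Ld+1,\qquad \frac1{Ad}=L+1-\frac LA .$$
By $\ln x\le x-1$,
$$\ln\frac{uv}d=\ln(Au)+\ln\frac v{Ad}\le Au+(L+1)v-\frac{Lv}A-2 .$$
By the AM–GM inequality,
$$2G(X_0)\le\frac{Lv}A+A\big((L+1)d-u\big)=\frac{Lv}A+Ld+1-Au .$$
The two right-hand sides add up to $(L+1)v+Ld-1=2z+L$. ∎

**Proof of Lemma 4.4.** Let $\xi_i=1$ if $x_i$ is true and $\xi_i=-1$ otherwise. Define angles by
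$$\theta_n=b_{n+1},\qquad\theta_{i-1}=b_i+\xi_i\theta_i\quad(i=n,\dots,1).$$
The function $-\ln(1-x)$ is convex and vanishes at 0, so $b_i\ge2b_{i+1}$. Downward induction then gives $b_{n+1}\le\theta_i\le2b_{i+1}-b_{n+1}$. Since $b_{n+1}\ge h/2$ and $b_1\le\nu$,
$$h/2\le\theta_i\le2\nu\qquad(0\le i\le n).\tag{4}$$

Let $A=e^{\theta_0}$, and choose $s_1,s_2,s_3$ so that
$$d=\frac1{(L+1)A-L},\qquad u=\frac1A,\qquad v=Ad .$$
Write $\ell_i=Ld-i$. For $i\in[n]$, choose $\rho_i$ so that $r_i=\ell_ie^{-\theta_i}$. Of $p_i$ and $q_i$, set the one that belongs to the true literal to $2\ell_i\sinh\theta_i$, and the other to 0. Choose each $\sigma_C$ so that $y_C=0$.

We first check that these values define a policy.

- By (4), $1\le A\le1+3\nu$. So $0\le s_1\le1/d-1=(L+1)(A-1)\le4L\nu$.
- Since $1/d\ge A$, both $u$ and $v$ lie in $[d,1]$. So $0\le s_2,s_3\le s_1$.
- Since $Ls_1\le4L^2\nu<1$, we have $1\le\ell_i\le L$ for $0\le i\le n+1$.
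- We have $\rho_i=Ls_1+\ell_i(1-e^{-\theta_i})\in[0,5L^2\nu]$.
- By (4), the variable of each true literal lies in $[h,5L\nu]$. Every clause has between 1 and $n$ true literals, so $\sigma_C\in[0,5L^2\nu]$.

All variables are therefore nonnegative, and their sum is at most $5KL^2\nu=\tau/4$. They define a policy with $\pi_0\ge3/4$ that selects exactly the true literals.

It remains to compute the welfare. From $(L+1)Ad=Ld+1$ we get $X_0=\ell_0E(\theta_0)$ and $z=\ell_{n+1}$. For $i\in[n]$ we have $X_i=\ell_iE(\theta_i)$ and $Y_i=\ell_iE(\xi_i\theta_i)$. By the definition of the angles, $D_iY_i=\ell_iE(\theta_{i-1})$ for every $i\in[n+1]$. Hence
$$W_i=(\ell_{i-1}-\ell_i)E(\theta_{i-1})=E(\theta_{i-1}),$$
and its two coordinates multiply to 1. Each clause also contributes a factor of 1. So $\prod_jV_j=uv=d$. ∎

**Proof of Corollary 4.7.** Take Construction 1 with $\zeta=1/2$. Let $d_1=1-\tau$, and let $d_a=1$ for $a\ne1$, so that $d=\sum_ad_a\pi_a$. The map $\pi'_a=d_a\pi_a/d$ is a bijection of the simplex, and $\sum_a\pi'_a/d_a=1/d$. Let
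$$\mu'_{j,a}=\frac{(1-\tau)\mu_{j,a}}{d_a}\in[0,1],\qquad M=\big((1-\tau)^N\kappa\big)^{1/(N-1)}\ge\frac12 .$$
Then $\mathrm{NSW}(\pi',\mu')=(1-\tau)^Nd^{-N}\,\mathrm{NSW}(\pi,\mu)$, so
$$\mathrm{NSW}(\pi',\mu')^{\frac1{N-1}}-M\sum_a\frac{\pi'_a}{d_a}=\frac Md\left[\Big(\frac{\mathrm{NSW}(\pi,\mu)}{\kappa d}\Big)^{\frac1{N-1}}-1\right].$$
This is 0 at the policies of Lemma 4.4. If $\pi$ selects no literal of some clause, then $P\ge4g$, and by (1) it is at most $-g/N$. Round the linear coefficients to within $g/(10N)$, and add a constant to make them nonnegative. A $g/(2N)$-optimal policy then decides satisfiability. ∎

**Proof of Theorem 4.8.** Start from Construction 1, with $\zeta$ to be chosen below, and let $\omega=1/(4K)$. For each arm $a$, including the idle arm, add a twin $a'$. The original agents have the same rewards on every twin as on the idle arm.

For each original arm $a$, also add two agents. Their rewards are $1-\omega(1\pm t_a)$ on $a$, $1-\omega(1\mp t_{a'})$ on $a'$, and $1-\omega$ on every other arm. Here $t_a,t_{a'}\in[1/2,1]$ are parameters. All rewards are deterministic.

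The new instance has $N+2K$ agents and $2K$ arms. These numbers and $T$ determine $n_0,B_1,B_2,B_3$, independently of $\zeta$. On every arm, the sum over all agents of one minus the reward is at most $\zeta+2K\omega\le1$. So $S_t$ is the whole simplex.

*Setting the bonus.* At the first optimistic step, every arm has been pulled $n_0$ times. Let $B=B_2/\sqrt{n_0}$ and $\chi(t)=\sqrt{1+t}+\sqrt{1-t}$. Each arm $e$, original or twin, has bonus
$$\eta_e=\text{const}+o_e+B\sqrt\omega\,\chi(t_e),$$
where $o_e$ is the contribution of the original agents. By Lemma 4.1, $0\le o_e\le B_1\zeta+B\sqrt{N\zeta}$.

Let $\gamma=(1-\omega)^{2K}\ge1/2$. Since $B=\Theta\big((N+2K)^{-3/2}(\ln T)^{-1/2}\big)$, we can choose $\zeta=1/\mathrm{poly}(n,m,\ln T)$ such that
$$(1+B_1)\zeta+B\sqrt{N\zeta}\le B\sqrt\omega/2 .$$
The function $\chi$ is continuous and decreasing on $[1/2,1]$, with $\chi(1/2)-\chi(1)>1/2$. Also $\gamma\beta\le\zeta$. So for each arm $e$ there is $t_e\in[1/2,1]$ with
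$$B\sqrt\omega\,\big(\chi(1/2)-\chi(t_e)\big)=o_e+\gamma\beta\,\mathbf 1\{e\ne1\}.$$
With these values, $\eta_e$ is a constant plus $\gamma\beta\,\mathbf 1\{e=1\}$. By bisection, we find in polynomial time rational $t_e\in[1/2,1]$ for which this holds up to an error of $g/16$.

*Comparing the two problems.* For a policy $\pi$ of the new instance, let $\bar\pi$ be the policy that moves the mass of all twins to the idle arm. The two agents added for arm $a$ contribute the factor
$$(1-\omega)^2-\omega^2(t_a\pi_a-t_{a'}\pi_{a'})^2 .$$
So, apart from the constant and the error $g/16$, the new objective is at most $\gamma\Phi(\bar\pi)$. Equality holds when $t_a\pi_a=t_{a'}\pi_{a'}$ for all $a$.

Each policy of Lemma 4.4 is $\bar\pi$ for such a $\pi$. Indeed, for $a\neq0$ give the twin $a'$ mass $t_a\pi_a/t_{a'}\le2\pi_a$. This uses at most $1/2$ of the available idle mass of at least $3/4$. Split the rest between $0$ and $0'$ in the required ratio.

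Hence, if the formula is satisfiable, every $(g/8)$-optimal policy for the step satisfies $\gamma\Phi(\bar\pi)\ge\gamma\kappa-g/4$. Then $\Phi(\bar\pi)>\kappa-g$, and by Theorem 4.5 the policy $\bar\pi$ selects a literal in each clause. So a $(g/8)$-optimal policy decides satisfiability. Moreover, $g\ge4^{-n}\big((n+m)\ln T\big)^{-C_0}$ for a constant $C_0$.

*Choosing the horizon.* Let $C$ be a sufficiently large constant, and assume without loss of generality that $n+m$ is large. For the first statement take $T=(n+m)^C$, which exceeds the length $2Kn_0$ of the initial phase. For the second take $T=16^n(n+m)^C$. Then $T^{-1/2}\le g/8$, while $T^{1/4-c}=2^{(1-4c)n}\,\mathrm{poly}(n,m)$. ∎

**Proof of Theorem 4.9.** Take Construction 1 with $\zeta=1/2$ and deterministic rewards, and add a copy $0'$ of the idle arm. Add two agents. The first receives 0 on $0'$ and 1 elsewhere. The second receives 0 on every arm other than $0'$. On $0'$ she receives $(k+1)\omega$ with probability $1/(k+1)$, and 0 otherwise. We choose $k$ and $\omega$ below. Order the arms so that $0'$ is second to last and arm 1 is last.

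As long as the second new agent has received nothing, the empirical welfare is identically zero. UCB then maximizes the bonus alone, so it cycles through the arms in order. With probability at least $1/(e(k+1))$, her first nonzero reward comes on pull $k+1$ of arm $0'$.

In the following round $t=(k+1)(K+1)$, arm 1 has been pulled $k$ times and every other arm $k+1$ times. The bonus of arm 1 exceeds the common bonus of the other arms by
$$\beta_k=\alpha_t\sqrt{\log\big((N+2)(K+1)t\big)}\,\Big(\frac1{\sqrt k}-\frac1{\sqrt{k+1}}\Big).$$
Set $\omega=4\beta_k/\beta$. Since $\beta_k=O(k^{-3/2}\log k)\cdot\mathrm{poly}(n,m)$, some polynomially bounded $k$ gives $(k+1)\omega\le1$. For this $k$ we also have $\omega\ge1/\mathrm{poly}(n,m)$.

Let $\bar\pi$ be the policy that moves the mass of $0'$ to the idle arm. Up to a constant, the objective in round $t$ is
$$\frac\omega4\Big(4\pi_{0'}(1-\pi_{0'})\,\mathrm{NSW}(\bar\pi,\mu)+\beta\pi_1\Big)\le\frac\omega4\,\Phi(\bar\pi).$$
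Equality holds when $\pi_{0'}=1/2$, and the policies of Lemma 4.4 have enough idle mass for this. Replace the second new agent's mean $\omega$ by a smaller rational within $\omega g/100$ of it. This changes the objective by at most $\omega g/400$.

If the formula is satisfiable, every $(\omega g/10)$-optimal policy now has $\Phi(\bar\pi)>\kappa-g$. Since $\omega g/10=4^{-n}/\mathrm{poly}(n,m)$, both statements follow as in Theorem 4.5. ∎
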